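# Rigidity and Multicast Groups in Topological Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topological coded distributed computing problem of Wan, Ji and Caire, where $\mathsf K$ servers shuffle in one round through switches that only copy and forward. Each file is mapped by $r$ servers, and each output function is reduced by one server. The known scheme with the optimal max-link load $D^\star$ uses $\binom{\mathsf K}{r}$ multicast groups. We ask how many groups are needed for the load $(1+\epsilon)D^\star$, with $r$ fixed and $\mathsf K\to\infty$. We prove that in every such scheme, linear or not, the transmissions can be replaced in place by XORs of gain $r$ that deliver all but an $O(r^2\epsilon\log\frac1\epsilon)$ fraction of the needed bits. Hence $\Omega(\mathsf K^r)$ groups and files are necessary for $\epsilon\le 1/(2000r^2\ln r)$, a range that is tight up to a factor $O(\log r)$. In contrast, for any $\epsilon,\delta>0$, a linear scheme with $\mathsf K^{1+\delta}$ groups exists once $r$ is a large enough constant. The exponent one is optimal, whereas XOR schemes have exponent $\lceil1/\epsilon\rceil$ for large $r$.

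## I. Introduction

In MapReduce systems [1], exchanging intermediate values often takes much of the running time. Coded distributed computing [2] maps every file at $r$ of the $\mathsf K$ servers, so that one XOR sent on a common bus serves $r$ servers. Wan, Ji and Caire [3] replaced the bus by a switch network and measured the load of the busiest link. They determined the optimal load $D^\star(r)$ and attained it on the $t$-ary fat-tree of [4].

In their scheme the network must deliver packets to $\binom{\mathsf K}{r}$ different sets of servers. Each set is a multicast group that has to be set up. The cost of setting up many groups was already observed in [2], and it motivated the designs in [5], [6]. However, the bus model cannot say how many groups are *necessary*. Listening to the bus is free, so one group containing all the servers is enough. In the model of [3], every received bit is charged to a link, and merging groups has a price. This leads to our question: *how many multicast groups are needed to come within a factor $1+\epsilon$ of $D^\star(r)$?*

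The designs in [5], [6] use XORs. In general they give up one unit of coding gain, and their number of groups is a polynomial in $\mathsf K$ whose degree grows with the gain. In coded caching, Ruzsa–Szemerédi graphs give a nearly linear number of XORs [7], but with a replication that grows polynomially in $\mathsf K$. On the converse side, the bounds on the number of subfiles in [8] assume one-shot delivery. The result closest to ours is by Natarajan, Krishnan, Lalitha and Dau [9, Theorem 1]. They show that an index code in which each receiver reads *exactly* as many symbols as it wants cannot beat fractional clique covering. We need a statement that survives a slack $\epsilon$ independent of $\mathsf K$. The difficulty is that one server's excess download can absorb aligned interference from many other servers.

We consider one-round schemes in which each file is mapped exactly $r$ times and each function is reduced once. Let $\gamma(r,\epsilon)$ be the exponent of $\mathsf K$ in the minimum number of groups. Our contributions are as follows.

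- We prove a rigidity theorem. For small $\epsilon$, almost all the traffic of any near-optimal scheme has the senders and destinations of an XOR scheme with gain $r$. The encoders and the file placement are arbitrary, and the error does not depend on $\mathsf K$.
- We deduce that $\gamma(r,\epsilon)=r$ for $\epsilon\le1/(2000r^2\ln r)$, and that $\Omega(\mathsf K^r)$ files are then necessary too. The exponent drops once $\epsilon>1/(r^2-1)$.
- We construct linear schemes, valid on the fat-tree, which show that $\gamma(r,\epsilon)\to1$ as $r\to\infty$ for each fixed $\epsilon\in(0,1]$. The corresponding limit for XOR schemes is $\lceil1/\epsilon\rceil$.

Thus, for a small fixed slack, **the exponent first grows like $r$ and eventually falls back toward one.**

*Notation convention.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The size of a set or the number of bits in a collection is $|\cdot|$. Entropies are in bits, and $h_2$ is the binary entropy function.

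## II. System Model

### A. Topological Coded Distributed Computing in [3]

There are $\mathsf K$ servers and $\mathsf N$ files, and the output functions are divided equally among the servers. This is the case $\mathsf s=1$ of [3]. Let $v_{k,n}$ consist of the $\mathsf B$ bits of intermediate values that server $k$ requires from file $n$. As in [2], the $v_{k,n}$ are independent and uniform. The designer chooses $\mathsf N$ and $\mathsf B$.

*Map phase.* File $n$ is mapped by a set $\mathcal T_n$ of exactly $r$ servers, where $2\le r<\mathsf K$. Section III-E treats an average of $r$. Server $k$ knows $Z_k=\{v_{i,n}:i\in[\mathsf K],\,k\in\mathcal T_n\}$ and needs $W_k=\{v_{k,n}:k\notin\mathcal T_n\}$. The total number of needed bits is $F=(\mathsf K-r)\mathsf{NB}$.

*Shuffle phase.* The switches copy and forward bits along fixed routes, so each transmitted bit has a sender and a destination set. For each nonempty $\mathcal S\subseteq[\mathsf K]\setminus\{j\}$, server $j$ sends a fixed-length string, possibly empty, that reaches exactly the servers in $\mathcal S$. This string is an arbitrary function of $Z_j$. Server $k$ sends $R_k^{\rm up}$ bits in total and receives a collection $Y_k$ of $R_k^{\rm down}$ bits.

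*Reduce phase.* Server $k$ must recover $W_k$ from $(Y_k,Z_k)$ without error.

Each server has one link to the network. We put
$$D=\max_k\frac{R_k^{\rm up}+R_k^{\rm down}}{\mathsf{KNB}}.$$
This is the max-link load on a single switch, and a lower bound on the max-link load of every topology. By [3, Theorem 1], its minimum is
$$D^\star(r)=\frac1{\mathsf K}\Big(1+\frac1r\Big)\Big(1-\frac r{\mathsf K}\Big).$$
The fat-tree routing in [3, Section III-C] puts at most $\max_kR_k^{\rm up}+\max_kR_k^{\rm down}$ bits on any link. Our constructions bound these two maxima separately, so they also apply to the fat-tree.

### B. Number of Multicast Groups

A *multicast group* is a destination set used by at least one bit. The sender is not part of the group, and singletons are counted. Let $G$ be the number of groups.

A scheme is *$\epsilon$-optimal* if $D\le(1+\epsilon)D^\star(r)$. Let $G^\star(\mathsf K,r,\epsilon)$ be the minimum of $G$ over such schemes. The objective is to characterize
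$$\gamma(r,\epsilon)=\limsup_{\mathsf K\to\infty}\frac{\log G^\star(\mathsf K,r,\epsilon)}{\log\mathsf K}.$$

An *XOR serving $\mathcal R$* is a sum of needed bits, one for each server in $\mathcal R$, where every summand is known to the sender and to the other servers in $\mathcal R$. Necessarily $|\mathcal R|\le r$. In an *XOR scheme*, each transmitted bit is an XOR serving some of its destinations, and each needed bit is a summand exactly once. We write $\gamma_\oplus$ for the exponent restricted to XOR schemes.

Put $U=\sum_kR_k^{\rm up}$, $\Delta_k=|Y_k|-|W_k|\ge0$ and $\Delta=\sum_k\Delta_k$. The converse in [2] states that $U\ge F/r$. Summing the link loads of an $\epsilon$-optimal scheme gives
$$U+F+\Delta\le(1+\epsilon)(1+1/r)F.\tag{1}$$
For any subcollection $y$ of $Y_k$, decodability gives $|W_k|\le I(W_k;y\mid Z_k)+|Y_k|-|y|$. That is,
$$I(W_k;y\mid Z_k)\ge|y|-\Delta_k.\tag{2}$$
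In particular, $H(Y_k\mid W_k,Z_k)\le\Delta_k$.

## III. Main Results

### A. Rigidity of Near-optimal Schemes

**Theorem 1.** *Let $0<\epsilon\le1/2$, and consider any $\epsilon$-optimal scheme. Without changing the map phase, the senders or the destination sets, one can replace at least*
$$\Big(1-50r^2\epsilon\ln\frac1\epsilon\Big)\frac Fr$$
*transmitted bits, each having exactly $r$ destinations, by XORs that serve all these destinations. No needed bit appears in two of these XORs.*

To prove this, we match received bits with needed bits at each server $k$. Give a needed bit from file $n$ the *label* $\mathcal T_n$. Give a received bit with sender $j$ and destination set $\mathcal S$ the label $(\mathcal S\cup\{j\})\setminus\{k\}$, which has size $|\mathcal S|$. In both cases the label lists other servers that see the bit. We will show that the two collections of labels nearly coincide.

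Arrange the other $\mathsf K-1$ servers and $r$ markers in a uniformly random order. The *random prefix* $\mathcal A$ is the set of servers before the first marker. A label of size $i$ meets $\mathcal A$ with probability $i/(i+r)$. For a labeled collection $y$, let $y[\mathcal A]$ be the part whose labels meet $\mathcal A$. Define
$$\eta_k=\mathbb E_{\mathcal A}\,H\big(Y_k[\mathcal A]\,\big|\,W_k[\mathcal A],Z_k\big).$$

**Lemma 1.** $\sum_k\eta_k\le2\Delta$.

*Proof.* For a set $\mathcal A$ of servers, let $Y_{\mathcal A}=(Y_f)_{f\in\mathcal A}$ and $M_{\mathcal A}=(W_f,Z_f)_{f\in\mathcal A}$. For $k\notin\mathcal A$, put $I_k(\mathcal A)=I(W_k;Y_{\mathcal A}\mid M_{\mathcal A},Z_k)$. Then
$$H(Y_{\mathcal A\cup\{k\}}\mid M_{\mathcal A\cup\{k\}})\le H(Y_{\mathcal A}\mid M_{\mathcal A},Z_k,W_k)+\Delta_k\le H(Y_{\mathcal A}\mid M_{\mathcal A})-I_k(\mathcal A)+\Delta_k.$$

Order all $\mathsf K$ servers and $r-1$ markers at random, and add to $\mathcal A$, one at a time, the servers before the first marker. By telescoping, the sum of the terms $I_k$ is at most the sum of the terms $\Delta_k$. Server $k$ is added with probability $1/r$. Given this event, its predecessors form a random prefix, with $k$ acting as the $r$-th marker. Hence $\sum_k\mathbb E I_k(\mathcal A)\le\Delta$.

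Let $W'$ be the part of $W_k$ outside $W_k[\mathcal A]$. It is independent of $(M_{\mathcal A},Z_k)$, while $Y_k[\mathcal A]$ and $W_k[\mathcal A]$ are functions of $(Y_{\mathcal A},M_{\mathcal A})$. Therefore
$$\begin{aligned}H(Y_k[\mathcal A]\mid W_k[\mathcal A],Z_k)&\le I(W';Y_k[\mathcal A]\mid W_k[\mathcal A],Z_k)+\Delta_k\\&\le I(W';Y_{\mathcal A},M_{\mathcal A},Z_k)+\Delta_k=I_k(\mathcal A)+\Delta_k.\end{aligned}$$
Take expectations and sum over $k$. ∎

Lemma 1 compares only large families of labels. We reach individual labels by refining a partition repeatedly. The next lemma shows that **each refinement adds to the error without multiplying it.**

Let $\mathcal L$ be the family of $r$-subsets of $[\mathsf K]\setminus\{k\}$. Let $h$ be a polymatroid on the symbols $w_\sigma,y_\sigma$, $\sigma\in\mathcal L$. This means that $h$ is monotone and submodular, with $h(\emptyset)=0$. Write $h(X\mid X')=h(X\cup X')-h(X')$. We use Shearer's inequality for polymatroids [10]: if a random subset $X_0\subseteq X$ contains each element with probability $p$, then $\mathbb Eh(X_0\mid X')\ge p\,h(X\mid X')$.

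For $\mathcal F\subseteq\mathcal L$, write $w_{\mathcal F}=(w_\sigma)_{\sigma\in\mathcal F}$, define $y_{\mathcal F}$ likewise, and put $u_{\mathcal F}=(w_{\mathcal F},y_{\mathcal F})$. Let $\beta$ be an additive weight on $\mathcal L$ with $h(w_{\mathcal F})\le\beta(\mathcal F)$ for all $\mathcal F$. For an ordered partition $\Pi=(\mathcal L_1,\mathcal L_2,\dots)$ of $\mathcal L$, define
$$\Lambda(\Pi)=\sum_i\big[\beta(\mathcal L_i)-h(w_{\mathcal L_i}\mid u_{<i})\big],$$
where $u_{<i}$ contains the symbols of the earlier blocks. This is a form of directed information [11].

A *random refinement* of $\Pi$ draws a random prefix $\mathcal A$, with elements $f_1,f_2,\dots$ in order, and splits every block in place. First come its labels containing $f_1$, then its remaining labels containing $f_2$, and so on. Its labels disjoint from $\mathcal A$ come last.

**Lemma 2.** *Let $c=\beta(\mathcal L)-h(u_{\mathcal L})$ and $\eta=\mathbb Eh(y[\mathcal A]\mid w[\mathcal A])$. A random refinement $\Pi'$ of $\Pi$ satisfies*
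$$\mathbb E\Lambda(\Pi')\le\Lambda(\Pi)+c+2\eta.$$

*Proof.* The chain rule gives, for every ordered partition,
$$\Lambda(\Pi)=c+\sum_ih(y_{\mathcal L_i}\mid w_{\mathcal L_i},u_{<i}).\tag{3}$$
For a set $\mathcal A$, split $\mathcal L_i$ into the labels $\mathcal L_i^+$ that meet $\mathcal A$ and the remaining labels $\mathcal L_i^-$. Put
$$\phi(\mathcal A)=\sum_i\big[\beta(\mathcal L_i^-)-h(w_{\mathcal L_i^-}\mid u_{<i},u_{\mathcal L_i^+})\big].$$
For $f\notin\mathcal A$, define $\phi(\mathcal A,f)$ by the same formula, keeping in $\mathcal L_i^-$ only the labels that contain $f$. Every label in $\mathcal L_i^-$ contains exactly $r$ such servers, so Shearer's inequality yields
$$\sum_{f\notin\mathcal A}\phi(\mathcal A,f)\le r\,\phi(\mathcal A).\tag{4}$$

Reveal the random order one item at a time. When the current prefix is $\mathcal A$, a next item $f$ contributes $\phi(\mathcal A,f)$ to $\Lambda(\Pi')$. A marker contributes $\phi(\mathcal A)$ and ends the process. A marker is $r$ times as likely as any given remaining server. By (4), the servers contribute no more than the marker in expectation. Thus $\mathbb E\Lambda(\Pi')\le2\,\mathbb E\phi(\mathcal A)$, where $\mathcal A$ is now the final prefix.

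Next, $\phi(\mathcal A)$ is at most the value of $\Lambda$ on the partition $(\bigcup_i\mathcal L_i^+,\mathcal L_1^-,\mathcal L_2^-,\dots)$. Indeed, the first term of that value is nonnegative, and the other terms condition on more symbols than those of $\phi$. Applying (3) to this partition and dropping some conditioning, we get
$$\phi(\mathcal A)\le c+h(y[\mathcal A]\mid w[\mathcal A])+\sum_ih\big(y_{\mathcal L_i^-}\,\big|\,y_{\mathcal L_i^+},w_{\mathcal L_i},u_{<i}\big).$$
Each label meets $\mathcal A$ with probability $1/2$. By Shearer's inequality applied to $y_{\mathcal L_i^+}$, the $i$-th summand has mean at most $\frac12h(y_{\mathcal L_i}\mid w_{\mathcal L_i},u_{<i})$. Using (3) again gives $\mathbb E\phi(\mathcal A)\le c+\eta+\frac12(\Lambda(\Pi)-c)$, which proves the lemma. ∎

**Lemma 3.** *Let $w_\sigma$ and $y_\sigma$ be the needed and the received bits of server $k$ with label $\sigma\in\mathcal L$. For every integer $J\ge1$,*
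$$\sum_{\sigma\in\mathcal L}(|y_\sigma|-|w_\sigma|)^+\le4J(\eta_k+\Delta_k)+re^{-J/(2r)}|Y_k|.$$

*Proof.* All entropies in this proof are conditioned on $Z_k$. Write $w=w_{\mathcal L}=W_k$ and $y=y_{\mathcal L}$. Since $y$ omits the bits with labels of other sizes, it need not determine $w$. We first remove the undetermined part by a standard polymatroid convolution [12].

Fix an order on $\mathcal L$. Put $\alpha(\sigma)=H(w_\sigma\mid y,w_{<\sigma})$ and $\beta(\sigma)=|w_\sigma|-\alpha(\sigma)\ge0$, and extend both additively. Then $\beta(\mathcal L)=I(w;y)$, which lies between $|y|-\Delta_k$ and $H(y)$ by (2). Define
$$h(X)=\min_{\mathcal F\subseteq\mathcal L}\big[H(X,w_{\mathcal F})-\alpha(\mathcal F)\big].$$
This function is monotone and at most $H(X)$. It is submodular, as one sees by taking the union and the intersection of two minimizers. Moreover, for all $\mathcal F$,
$$h(w_{\mathcal F})=\beta(\mathcal F),\qquad h(y)=h(w,y)=H(y),\qquad h(y_{\mathcal F}\mid w_{\mathcal F})\le H(y_{\mathcal F}\mid w_{\mathcal F}).\tag{5}$$
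The first relation follows from the independence of the $w_\sigma$, and it includes $h(\emptyset)=0$. For the second, the chain rule gives $H(w\mid y,w_{\mathcal F})\le\alpha(\mathcal L\setminus\mathcal F)$. Hence $h(y)\ge H(w,y)-\alpha(\mathcal L)=H(y)$, while the choice $\mathcal F=\mathcal L$ gives $h(w,y)\le H(y)$. The third follows by using $\mathcal F$ itself in the minimum for $h(u_{\mathcal F})$.

Start from the one-block partition and apply $J$ independent random refinements. Let $\Lambda_w$ be the final value of $\Lambda$. By (5), its initial value is zero, $c\le0$ and $\eta\le\eta_k$. So Lemma 2 gives $\mathbb E\Lambda_w\le2J\eta_k$.

Define $\Lambda_y$ by exchanging $w$ and $y$ and using the weights $|y_\sigma|$. Its initial value and its constant $c$ both equal $c'=|y|-H(y)\le\Delta_k$. By subadditivity, $h(y[\mathcal A])\ge|y[\mathcal A]|-c'$. Hence
$$\mathbb Eh(w[\mathcal A]\mid y[\mathcal A])\le\eta_k+\tfrac12\beta(\mathcal L)-\tfrac12|y|+c'\le\eta_k+\Delta_k,$$
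and Lemma 2 gives $\mathbb E\Lambda_y\le c'+J(2\eta_k+3\Delta_k)$.

For each block of the final partition, monotonicity gives
$$h(w_{\mathcal L_i}\mid u_{<i})+h(y_{\mathcal L_i}\mid u_{<i})\le h(u_{\mathcal L_i}\mid u_{<i})+\min\{|w_{\mathcal L_i}|,|y_{\mathcal L_i}|\}.$$
Summing over the blocks, we obtain
$$\mathbb E\sum_i\min\{|w_{\mathcal L_i}|,|y_{\mathcal L_i}|\}\ge\beta(\mathcal L)+c'-\mathbb E\Lambda_w-\mathbb E\Lambda_y\ge|y|-4J(\eta_k+\Delta_k).\tag{6}$$

In one refinement, a given $f\in\sigma$ precedes the rest of $\sigma$ and all the markers with probability $1/(2r)$. When this happens, every label in the new block of $\sigma$ contains $f$. If it happens at least once for each $f\in\sigma$, the final block of $\sigma$ is $\{\sigma\}$. This fails with probability at most $re^{-J/(2r)}$. The left side of (6) is therefore at most $\sum_\sigma\min\{|w_\sigma|,|y_\sigma|\}+re^{-J/(2r)}|y|$, and the lemma follows. ∎

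*Proof of Theorem 1.* Put $L=\ln(1/\epsilon)$. We may assume $50r^2\epsilon L<1$, which implies $L\ge4$ and $r\epsilon\le1$.

We first bound the collection $y$ of bits received by server $k$ whose labels have size greater than $r$. By (2),
$$|y[\mathcal A]|-\Delta_k\le H(y[\mathcal A]\mid W_k[\mathcal A],Z_k)+I(y;W_k[\mathcal A]\mid Z_k).$$
By independence and Shearer's inequality, the last term has mean at most $\frac12I(y;W_k\mid Z_k)\le\frac12|y|$. Since $\mathbb E|y[\mathcal A]|\ge\frac{r+1}{2r+1}|y|$, we get $|y|\le(4r+2)(\eta_k+\Delta_k)$.

At each server, take a maximum matching between received and needed bits with equal labels. Call a reception *bad* if it is unmatched and its label has size at least $r$. Choose $J=\lceil2rL\rceil$. By Lemmas 1 and 3 and the preceding bound, the number of bad receptions satisfies
$$E\le3(8rL+4r+6)\Delta+r\epsilon(F+\Delta).$$

Call a transmitted bit *perfect* if it has exactly $r$ destinations and is matched at all of them. Let $P$ be the number of perfect bits. Every other bit has at most $r-1$ receptions that are not bad. Counting all receptions gives $F+\Delta\le(r-1)U+P+E$. By (1), the nonnegative quantities $U-F/r$ and $\Delta$ have sum at most $\frac32\epsilon F$. Therefore
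$$P\ge\frac Fr-(36rL+19r+27)\epsilon F\ge(1-50r^2\epsilon L)\frac Fr.$$

Consider a perfect bit sent by $j$ to $\mathcal S$. For each $k\in\mathcal S$, its matched needed bit is known to $(\mathcal S\cup\{j\})\setminus\{k\}$. The sum of these $r$ bits is an XOR serving $\mathcal S$. Different perfect bits are matched with different needed bits. ∎

### B. Minimum Number of Groups for Small Slack

**Theorem 2.** *If $0<\epsilon\le1/(2000r^2\ln r)$, then every $\epsilon$-optimal scheme has*
$$G\ge\frac1{r!}\Big(\frac{\mathsf K-r}{2r^2}\Big)^r\qquad\text{and}\qquad\mathsf N\ge\frac12\Big(\frac{\mathsf K-r}{2r^4}\Big)^r,$$
*and $\gamma(r,\epsilon)=r$. If $\epsilon>1/(r^2-1)$, then $\gamma(r,\epsilon)\le r-1$.*

We use a counting lemma.

**Lemma 4.** *Let $2\le g\le r$. Suppose that $P$ XORs have distinct summands, all from $N'$ files, and that each serves a set in a family $\mathcal H$ of $g$-sets. Then*
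$$P\le\binom r{g-1}(g!\,|\mathcal H|)^{1/g}N'\mathsf B.$$

*Proof.* Put $x=(g!|\mathcal H|)^{1/g}$. Every nonempty subfamily of $\mathcal H$ has a $(g-1)$-set $\mathcal Q$ that lies in at least one and at most $x$ of its members. Otherwise, starting from an ordered member and choosing its entries anew one after another would produce more than $x^g$ ordered members.

Delete the members containing $\mathcal Q$, and repeat until none is left. An XOR serving $\mathcal Q\cup\{k\}$ contains a bit needed by $k$ from a file with $\mathcal T_n\supseteq\mathcal Q$. So the step using $\mathcal Q$ accounts for at most $x\mathsf B$ XORs per such file. No $\mathcal Q$ is used twice, and each $\mathcal T_n$ contains $\binom r{g-1}$ sets of size $g-1$. ∎

*Proof of Theorem 2. Achievability.* Put
$$\rho=\frac r{1+\epsilon(r+1)},\qquad\text{so that}\qquad(1+\epsilon)\Big(1+\frac1r\Big)=1+\frac1\rho.$$
Use the XOR scheme of [2], [3] with computation load $g=\lfloor\rho\rfloor+1\le r$. Map each file at $r-g$ further servers, and drop the summands that are no longer needed. There are at most $\binom{\mathsf K}g$ groups, and $\mathsf KD\le1+1/g<1+1/\rho$. The scheme is thus $\epsilon$-optimal for large $\mathsf K$, and
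$$\gamma(r,\epsilon)\le\gamma_\oplus(r,\epsilon)\le\lfloor\rho\rfloor+1.\tag{7}$$
The right side is at most $r$, and at most $r-1$ when $\epsilon>1/(r^2-1)$.

*Converse.* The hypothesis on $\epsilon$ gives $50r^2\epsilon\ln(1/\epsilon)\le1/2$. Theorem 1 then provides $P\ge(\mathsf K-r)\mathsf{NB}/(2r)$ XORs, each serving a multicast group of size $r$. Lemma 4 gives $P\le r(r!G)^{1/r}\mathsf{NB}$, which proves the bound on $G$.

Suppose server $j$ maps $N_j$ files and sends $P_j$ of these XORs, to the groups in a family $\mathcal H_j$. Each $(r-1)$-subset of such a group equals $\mathcal T_n\setminus\{j\}$ for a file $n$ mapped by $j$. The Loomis–Whitney inequality [13], applied to the ordered groups, gives
$$(r!\,|\mathcal H_j|)^{r-1}\le\big((r-1)!\,N_j\big)^r.$$
By Lemma 4, $P_j\le r^2N_j^{r/(r-1)}\mathsf B$. The load constraint also gives $P_j\le2\mathsf{NB}$. The geometric mean of these bounds with weights $(r-1)/r$ and $1/r$ yields $P_j\le r^2N_j(2\mathsf N)^{1/r}\mathsf B$. Since $\sum_jN_j=r\mathsf N$, we get $P\le r^3(2\mathsf N)^{1/r}\mathsf{NB}$, which proves the bound on $\mathsf N$. ∎

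For fixed $\epsilon$ and growing $r$, the bound (7) levels off at $\lceil1/\epsilon\rceil$. We next show that this is the limit for XORs, and that other codes do much better.

### C. Description of a Code on a Grid

Fix integers $m,d\ge2$, and put $\ell=(m+1)d$ and $\Omega=[m]^\ell$ with the Hamming distance. A *line* consists of $m$ points that agree outside one coordinate. Each point lies on $\ell$ lines. Later, servers will play the points, and lines will become multicast groups.

Color $\Omega$ greedily with $\chi=(\ell m)^2$ colors so that distinct points within distance two have different colors. Let $\mathcal N(z)$ be the set of points at distance exactly $d$ from $z$ whose color differs from that of $z$. Then
$$|\mathcal N(z)|\le\binom\ell d(m-1)^d<(3m^2)^d.$$

Let $\mathbb F$ be a finite field of characteristic two with at least $\ell$ elements. Let $\mathbf H$ be an $(\ell-d)\times\ell$ parity-check matrix of a Reed–Solomon code of dimension $d$. For an assignment $x$ of field symbols to the lines, let $x|_z\in\mathbb F^\ell$ list the symbols on the lines through $z$.

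The next lemma delivers a message to $z$ while disturbing only $\mathcal N(z)$. Using an MDS code to confine interference is familiar from index coding [14].

**Lemma 5.** *For each $z\in\Omega$ there is a linear map $\mu\mapsto x_z(\mu)$ from $\mathbb F^{\ell-d}$ to assignments such that $\mathbf Hx_z(\mu)|_z=\mu$, and $\mathbf Hx_z(\mu)|_{z'}=0$ for all $z'\notin\mathcal N(z)\cup\{z\}$.*

*Proof.* It suffices to treat basis vectors $\mu$. Each line has a unique point nearest to $z$, called its *base*. A point at distance $i$ from $z$ is the base of $\ell-i$ of its lines. Its other $i$ lines have bases at distance $i-1$.

Call a point other than $z$ a *twin* if it has the color of $z$. Put zero on each line that contains a twin or has its base at distance at least $d$. This fixes no line through $z$, so we can fill those lines to obtain the syndrome $\mu$.

For $i=1,\dots,d-1$ in turn, consider each point $z'$ at distance $i$ that is not a twin. At most one line through $z'$ contains a twin, because two twins cannot be within distance two. So at most $i+1\le d$ of its lines are already fixed. Any $d$ coordinates of a Reed–Solomon codeword can be prescribed, so we can fill the other lines to make $x|_{z'}$ a codeword. These lines have base $z'$, so different points make no conflicting choices.

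Finally, the twins and the points at distance greater than $d$ see only zeros. ∎

Every file is needed by almost every server. Hence the server playing $z$ should be independent of the servers playing $\mathcal N(z)$. To have few groups, the servers on a line should nearly determine one another. We obtain both properties by rounding Gaussians to their signs, as in [15]. Orthogonal representations have been combined with short index codes before, for example in [16]. Put
$$\theta=\sqrt{\frac{2+\ln(d\chi)}d}.$$

**Lemma 6.** *There are random bits $(a_z)_{z\in\Omega}$, with rational joint probabilities, such that:*

1. *each $a_z$ is uniform and independent of the vector $(a_{z'})_{z'\in\mathcal N(z)}$;*
2. *$\Pr(a_z\ne a_{z'})<\theta$ whenever $z$ and $z'$ lie on a common line.*

*Proof.* Let $\lambda=((d-1)(\chi-1))^{-1/d}$, and define
$$\psi(z,z')=\Big(1-\frac1d\Big)\lambda^{\operatorname{dist}(z,z')}+\frac1d\cdot\frac{\chi\,\mathbf 1\{z,z'\text{ have the same color}\}-1}{\chi-1}.$$
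The kernel $\lambda^{\operatorname{dist}}$ is a tensor power of the positive semidefinite matrix with unit diagonal and off-diagonal entries $\lambda$. The color kernel is a Gram matrix of vertices of a regular simplex. Thus $\psi$ is the covariance of a centered Gaussian vector with unit variances. Let $a_z$ be the sign of its coordinate $z$.

The choice of $\lambda$ gives $\psi(z,z')=0$ for all $z'\in\mathcal N(z)$. For jointly Gaussian variables, this implies property 1. For distinct points on a line,
$$1-\psi\le(1-\lambda)+2/d\le\theta^2,$$
so their signs differ with probability $\pi^{-1}\arccos\psi\le\sqrt{(1-\psi)/2}<\theta$.

Property 1 is a system of linear equations with integer coefficients in the joint probabilities. The distributions satisfying it form a polytope in which rational points are dense. Property 2 is an open condition, so a nearby rational distribution has both properties. ∎

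### D. Coded Distributed Computing with a Nearly Linear Number of Groups

**Theorem 3.** *Fix $0<\epsilon\le1$. There is a constant $C_\epsilon$ such that, for every sufficiently large $r$,*
$$1\le\gamma(r,\epsilon)\le1+C_\epsilon\frac{(\ln\ln r)^{3/2}}{\sqrt{\ln r}},\qquad\text{whereas}\qquad\gamma_\oplus(r,\epsilon)=\Big\lceil\frac1\epsilon\Big\rceil.$$
*The upper bound on $\gamma$ is attained by linear schemes.*

*Proof. Achievability.* Take $m=\lceil3/\epsilon\rceil$ and $d=\lfloor\ln r/\ln(3m^2)\rfloor$. For large $r$ we have $d\ge2$ and $\theta\le1/2$. These parameters stay fixed as $\mathsf K\to\infty$.

Let $b=\lceil\log_2(\mathsf K\log_2\mathsf K)\rceil$ and $p=\lfloor2^b/\mathsf K\rfloor$, so that $p\to\infty$. Distribute the *addresses* $\{0,1\}^b$ so that each server owns $p$ or $p+1$ of them. Taking $b$ independent copies of Lemma 6 gives an address $\mathbf a_z(\xi)$ to each point $z$. By rationality, we may take $\xi$ uniform on a finite set $\Xi$.

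*Map phase.* By property 1, for each $z$ we can partition $\Xi$ into classes of size $2^b$ on which $\mathbf a_z$ takes every value once, while $\mathbf a_{z'}$ is constant for every $z'\in\mathcal N(z)$. Create one file for each triple $(j,z,\mathcal C)$, where $j\in[\mathsf K]$ and $\mathcal C$ is a class for $z$. Thus
$$\mathsf N=\mathsf K|\Omega||\Xi|/2^b.$$
This file is mapped by server $j$ and by the owners of those constant addresses. These are at most $(3m^2)^d\le r$ servers, and we add arbitrary servers to reach $r$.

Take $\mathsf B=p(\ell-d)\log_2|\mathbb F|$. Split each $v_{k,n}$ into $p$ pieces in $\mathbb F^{\ell-d}$, and attach them to $p$ addresses of server $k$. A spare address gets the zero piece.

*Shuffle phase.* The following is done for every $j\in[\mathsf K]$ and $\xi\in\Xi$.

- Point $z$ is played by the owner of $\mathbf a_z(\xi)$. Its message $\mu_z$ is the piece attached to $\mathbf a_z(\xi)$ in the file $(j,z,\mathcal C)$ with $\xi\in\mathcal C$.
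- Server $j$ has mapped all these files. It computes $x=\sum_zx_z(\mu_z)$.
- Call a line *short* if all its addresses are within Hamming distance $\theta b$ of the address of its first point. Server $j$ multicasts the symbol of each short line to the players of that line, omitting itself. It sends the symbol of any other line by separate unicasts.

*Reduce phase.* The player of $z'$ obtains $x|_{z'}$ and computes
$$\mathbf Hx|_{z'}=\mu_{z'}+\sum_{z:\,z'\in\mathcal N(z)}\mathbf Hx_z(\mu_z)|_{z'}.$$
It has mapped the file of every $\mu_z$ in the sum, so it recovers $\mu_{z'}$. This remains true when one server plays several points. The triples $(j,\xi,z)$ correspond bijectively to the pairs of a file and an address, so every piece is delivered.

*Load.* A server is the player in at most $(p+1)\mathsf N$ triples, and receives at most $\ell$ symbols for each. By property 2 and the law of large numbers, each line is short for a $1-o(1)$ fraction of the $\xi$. Hence a server sends at most
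$$(1+o(1))\,|\Xi||\Omega|\,\ell/m\le(1+o(1))(p+1)\mathsf N\ell/m$$
symbols. A symbol has $\mathsf B/(p(\ell-d))$ bits, and $\ell/(\ell-d)=1+1/m$. Therefore
$$\mathsf KD\le(1+1/m)^2+o(1)\le1+\epsilon+o(1).$$
Since $\mathsf KD^\star(r)\to1+1/r$, the scheme is $\epsilon$-optimal for large $\mathsf K$.

*Number of groups.* A short line has at most $2^{b(1+(m-1)h_2(\theta))}$ possible address tuples. Omitting the sender turns each tuple into one of at most $m+1$ groups, and the unicasts add at most $\mathsf K$ groups. As $2^b=\mathsf K^{1+o(1)}$,
$$\gamma(r,\epsilon)\le1+(m-1)h_2(\theta).$$
For fixed $\epsilon$ we have $d=\Theta(\ln r)$ and $\theta=\Theta(\sqrt{\ln d/d})$, which gives the stated bound.

*Converse for general schemes.* By (1), there are at most $3F\le3\mathsf{KNB}$ receptions. So at most $6G\mathsf{NB}$ transmitted bits have more than $\mathsf K/(2G)$ destinations. The smaller groups cover at most $\mathsf K/2$ servers.

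Among the other servers, choose the $\lfloor\mathsf K/(4r)\rfloor$ that map the fewest files. Together they map at most $\mathsf N/2$ files. They must therefore recover at least $\lfloor\mathsf K/(4r)\rfloor\mathsf{NB}/2$ bits that are independent of everything they have mapped. They receive at most $6G\mathsf{NB}$ distinct bits. Hence $G\ge\frac1{12}\lfloor\mathsf K/(4r)\rfloor$, and $\gamma\ge1$.

*Converse for XOR schemes.* We show that $\gamma_\oplus\ge g$ for $g=\lceil\rho\rceil$. The case $g=1$ was just proved. Let $g\ge2$, and suppose that a sequence of $\epsilon$-optimal XOR schemes has $G=o(\mathsf K^g)$.

Fix an integer $M$. The bits with more than $M$ destinations number at most $3F/M$, and serve at most $3rF/M$ needed bits. From each remaining XOR that serves at least $g$ servers, keep $g$ summands. The resulting served sets lie in a family of size at most $2^MG=o(\mathsf K^g)$. By Lemma 4 there are only $o(F)$ such XORs. All the other XORs serve at most $g-1$ servers, so
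$$(g-1)U\ge(1-3r/M-o(1))F.$$
On the other hand, (1) gives $U\le F/\rho$. Letting $\mathsf K\to\infty$ and then $M\to\infty$ yields $g-1\ge\rho$, a contradiction.

Together with (7), this gives $\lceil\rho\rceil\le\gamma_\oplus\le\lfloor\rho\rfloor+1$. As $r\to\infty$, the value $\rho$ tends to $1/\epsilon$ strictly from below. Both bounds therefore equal $\lceil1/\epsilon\rceil$ for large $r$. ∎

### E. Discussions

*Average computation load.* In [3], only the average of the numbers $r_n=|\mathcal T_n|$ must equal $r$. For integer $r\ge2$, the bounds on $G$ and $\mathsf N$ in Theorem 2 still hold if $\epsilon\le c_0/(r^5\ln r)$, where $c_0>0$ is an absolute constant. Indeed, [2, Lemma 1] states that $U\ge\mathsf B\sum_n(\mathsf K-r_n)/r_n$. Hence
$$U-\frac Fr\ge\mathsf{KB}\sum_n\frac{(r_n-r)^2}{r^2r_n}\ge\frac{\mathsf{KB}}{r^2(r+1)}\,\big|\{n:r_n\ne r\}\big|.$$
By (1), at most a fraction $r(r+1)^2\epsilon$ of the files have $r_n\ne r$. Fix their intermediate values to zero and discard them. The remaining scheme is $O(r^3\epsilon)$-optimal, and Theorem 2 applies to it.

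*Comparison with the bus.* The bound on the number of files also depends on the max-link metric. On a bus, one server may map every file and run the coded caching scheme of [17] for the others. This attains the optimal bus load with only $\binom{\mathsf K-1}{r-1}$ files.

*Limitations.* Theorem 3 is asymptotic. The value of $r$ that it requires is very large, although independent of $\mathsf K$, and we have not controlled its number of files. We do not determine $\gamma(r,\epsilon)$ between the regimes of Theorems 2 and 3. We also do not know whether the factor $\ln r$ in Theorem 2 is necessary.

## IV. Conclusions

We asked how many multicast groups one-round topological coded distributed computing needs, when each file is mapped $r$ times and each function is reduced once. The exponent of this number satisfies
$$\lim_{\epsilon\to0}\gamma(r,\epsilon)=r\quad(r\ge2),\qquad\lim_{r\to\infty}\gamma(r,\epsilon)=1\quad(0<\epsilon\le1).$$
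The first limit comes from the rigidity of near-optimal schemes, which holds for nonlinear encoders and uniformly in the number of servers. The second is attained on the fat-tree by a linear code, and for $\epsilon<1$ it cannot be attained by XOR schemes.
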